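# Limit Laws for the Existence of Generalized Augmented Lagrange Multipliers in Random Separable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the penalty parameter must be for a generalized augmented Lagrange multiplier to exist in a nonconvex problem with $N$ independent, identically distributed blocks and a fixed number of coupling constraints. The blocks are compact, have uniformly bounded data from an o-minimal family, and have finitely many optimal outputs at each price. The right-hand side has continuous random fluctuations of size $\sqrt N$. Fix a continuous augmenting function with a valley at zero. Consider limiting prices that are positive on the inequality constraints and at which the mean Hessian $A$ of the block profit functions is positive definite. For almost every such price, $N$ times the least penalty parameter converges in distribution to a finite random variable, described through a Poisson process. For the augmenting function $\frac12\|y\|^2$, the limit has distribution function $\det(\rho I+H^{-1})/\det(\rho I+A^{-1})$, where $H$ is the Hessian of the mean profit function. For $\|y\|^p$ with $0<p\le2$ and $A\ne H$, its moment of order $\kappa>0$ is finite exactly when $\kappa(p-1)<1$.

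**Keywords:** generalized augmented Lagrange multipliers; least penalty parameter; separable programming; limit theorems

**MSC:** 90C26; 90C46; 60F05

## 1. Introduction

We study the separable program

$$
(P_N)\qquad \min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N u_i(x_i)-b\in K,\quad x_i\in\Omega_i,
$$

where $K:=\mathbb R^m_+\times\{0\}^l$ and $d:=m+l\ge1$. We call $u_i(x_i)\in\mathbb R^d$ the output of block $i$. No convexity is assumed, and $\Omega_i$ may involve integer variables. Let $V_N(b)$ be the optimal value, so that $y\mapsto V_N(b+y)$ is the perturbation function.

Throughout, an *augmenting function* is a continuous $\sigma:\mathbb R^d\to\mathbb R_+$ with a valley at zero, that is, $\sigma(0)=0$ and $\inf_{\|y\|\ge\eta}\sigma(y)>0$ for all $\eta>0$. Wang, Zhou and Tang [1] introduced the following notion.

**Definition 1.** *Let $\phi(\lambda,\cdot)$ be continuous and subadditive, with $\phi(\lambda,0)=0$. A vector $\lambda$ is a generalized augmented Lagrange multiplier with penalty parameter $r\ge0$ if $V_N(b)$ is finite and*

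$$
V_N(b+y)+r\sigma(y)\ge V_N(b)+\phi(\lambda,y),\qquad\forall y\in\mathbb R^d. \tag{1}
$$

A further separation property of $\phi$ is imposed in [1] and is not needed here. The choice $\phi(\lambda,y)=\langle\lambda,y\rangle$ gives the usual augmented Lagrange multipliers.

The theory began with the quadratic augmenting function [2] and was extended to convex, level-bounded and valley-at-zero functions [3–5]. Existence of multipliers has been derived from second-order conditions, local saddle points and localization principles [1,6–8]. These theorems provide a sufficiently large $r$, usually by compactness. For mixed-integer linear and convex quadratic programs, a finite $r$ suffices when $\sigma$ is a norm, and it can be chosen of polynomial encoding length [9,10]. Such results leave open how large $r$ is in a typical large problem, and how much is gained by changing $\sigma$ or $\phi$.

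For $(P_N)$, most earlier work concerns the ordinary duality gap. Aubin and Ekeland [11] bounded it independently of $N$. Dey and Xu [12] gave local smoothness conditions under which it tends to zero. Hübner [13] obtained lower bounds on the probability of a zero or small gap when many of the random blocks are convex. A small gap does not imply (1), because $V_N$ may have concave kinks arbitrarily close to $b$.

The aim of this paper is to find the limiting distribution of the least $r$ in (1). We take $d$ fixed and the blocks independent and identically distributed, under assumptions $(H_1)$–$(H_3)$ of Section 2. These require bounded o-minimal data, finitely many optimal outputs at each price, and a random right-hand side. Let $q_i(\lambda):=\max_{x\in\Omega_i}\{\langle\lambda,u_i(x)\rangle-f_i(x)\}$ be the profit function of a block, and put

$$
A:=\mathbb E\,\nabla^2q_i(\lambda),\qquad H:=\nabla^2\,\mathbb E\,q_i(\lambda).
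$$

The difference $H-A\succeq0$ records the jumps of optimal outputs. For each fixed $\sigma$, the following holds at almost every limiting price $\lambda\in(0,\infty)^m\times\mathbb R^l$ with $A\succ0$.

- $N$ times the least penalty parameter converges in distribution to a finite random variable (Theorem 3). If $A\neq H$, then $1/N$ is the exact scale, whatever $\sigma$ is (Corollary 1). No choice of $\phi$ lowers the parameter (Proposition 1).
- For $\sigma=\frac12\|\cdot\|^2$ and $\rho>0$, the probability that an augmented Lagrange multiplier exists with $r=\rho/N$ tends to
$$\frac{\det(\rho I+H^{-1})}{\det(\rho I+A^{-1})}$$
(Theorem 4).
- For $\sigma=\|\cdot\|^p$ with $0<p\le 2$ and $A\ne H$, the limit has a finite moment of order $\kappa>0$ exactly when $\kappa(p-1)<1$ (Theorem 5).

Thus lower-order augmenting functions improve the tail of the least penalty parameter, although they do not improve its order of magnitude. The idea of isolating nearly indifferent blocks is familiar from random knapsack problems [14]. To pass from approximate to exact supports, we use the contact set argument behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma [15].

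Section 2 gives the assumptions and preliminary results. Section 3 identifies the scaling limit of the perturbation function. The existence theorems are proved in Section 4.

## 2. Preliminaries

Let $B(w,T)$ denote a closed ball, $B_T:=B(0,T)$ and $B:=B_1$. We write $|E|$ for Lebesgue measure, $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure, and $F^*$ for the convex conjugate.

Pointwise convergence of finite convex functions to a finite limit is locally uniform, and subgradients accumulate at subgradients of the limit ([16], Theorems 10.8 and 24.5). We use one consequence repeatedly. Let $F$ be finite and convex with $T^{-2}F(T\cdot)\to\frac12\langle P\cdot,\cdot\rangle$ as $T\to\infty$, where $P\succ0$. If $C$ is an ellipsoid centered at $0$ and $0<\varepsilon<1$, then for large $T$,

$$
(1-\varepsilon)TPC\subset\partial F(TC)\subset(1+\varepsilon)TPC, \tag{2}
$$

and no point of the first set is a subgradient at a point outside $TC$.

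### 2.1. The least penalty parameter

For $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, define

$$
\rho_\sigma[F](y):=\inf\{\rho\ge0\mid \exists t\ \forall z:\ F(y+z)+\rho\sigma(z)\ge F(y)+\langle t,z\rangle\}. \tag{3}
$$

The value is $+\infty$ if $F(y)=+\infty$ or no pair $(t,\rho)$ is admissible. If $F$ is finite and continuous, the slopes admissible for bounded $\rho$ are bounded, so a finite infimum is attained.

The next result, a standard property of subadditive functions in another form, shows that $\rho_\sigma[V_N](b)$ is the infimal parameter in (1) over all $\phi$.

**Proposition 1.** *If (1) holds, then it also holds with a linear support and the same $r$.*

**Proof.** Write $\phi$ for $\phi(\lambda,\cdot)$. The sequence $2^{-k}\phi(2^ky)$ is nonincreasing and bounded below by $-\phi(-y)$. Its limit $\phi_\infty\le\phi$ is subadditive and satisfies $\phi_\infty(2y)=2\phi_\infty(y)$, so it is midpoint convex. It is continuous because $\phi_\infty(y)-\phi_\infty(y')\le\phi(y-y')$. Hence it is convex, and any $t\in\partial\phi_\infty(0)$ satisfies $\langle t,\cdot\rangle\le\phi$. $\square$

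**Lemma 1.** *Let $F$ be continuous on a closed ball $U$, with $F-\frac12\langle P\cdot,\cdot\rangle$ concave for some $P\succ0$. Let $C$ be compact, and let $E$ be the set of all minimizers over $U$ of the functions $F-\langle\zeta,\cdot\rangle$, $\zeta\in C$. If $E\subset\operatorname{int}U$, then $|E|\ge|C|/\det P$.*

**Proof.** If $y\in E$ corresponds to $\zeta$, minimality and concavity give

$$
\langle\zeta,z\rangle\le F(y+z)-F(y)\le\langle\zeta,z\rangle+\tfrac12\langle Pz,z\rangle,\qquad y+z\in U .
$$

Thus $\zeta=\zeta(y)$ is unique, and it is continuous on the compact set $E$. For nearby $y,y'\in E$ with slopes $\zeta,\zeta'$, compare the upper bound at $y$ and the lower bound at $y'$ at the point $y-P^{-1}(\zeta-\zeta')$. Adding the symmetric inequality yields

$$
\langle P^{-1}(\zeta-\zeta'),\zeta-\zeta'\rangle\le\langle\zeta-\zeta',y-y'\rangle .
$$

So $y\mapsto P^{-1}\zeta(y)$ is locally nonexpansive in the norm $\langle P\cdot,\cdot\rangle^{1/2}$ and does not increase measure. It maps $E$ onto $P^{-1}C$. $\square$

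### 2.2. The random model

Consider a family of blocks $(\Omega_\xi,f_\xi,u_\xi)$ with a finite-dimensional parameter $\xi$. Block $i$ has parameter $\xi_i$, where $\xi_1,\xi_2,\dots$ are independent with an arbitrary common Borel law. Put $\Lambda:=(0,\infty)^m\times\mathbb R^l$ and

$$
\ell_{\xi,\lambda}(x):=q_\xi(\lambda)-\langle\lambda,u_\xi(x)\rangle+f_\xi(x)\ge0,\qquad S_\xi(\lambda):=\{u_\xi(x)\mid\ell_{\xi,\lambda}(x)=0\}.
$$

The following assumptions are in force throughout.

$(H_1)$ The family is definable in an o-minimal expansion of the real field; for example, it is semialgebraic. Each $\Omega_\xi$ is nonempty and compact, $f_\xi$ and $u_\xi$ are continuous on it, and $|f_\xi|,\|u_\xi\|\le D$ for a constant $D$.

$(H_2)$ The set $S_\xi(\lambda)$ is finite for all $\xi$ and all $\lambda\in\Lambda$.

For linear outputs, $(H_2)$ holds when each block is a finite union of strictly convex problems, and also for nonaffine polynomial costs on intervals.

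We have $\partial q_\xi(\lambda)=\operatorname{conv}S_\xi(\lambda)$. Let $\bar q:=\mathbb Eq_\xi$, let $H(\lambda)$ be its Alexandrov Hessian, and let $A(\lambda):=\mathbb E\nabla^2q_\xi(\lambda)$. Both matrices exist almost everywhere, and $A$ and $\det H$ are locally integrable. In Section 4 the right-hand side $b=b_N$ is tied to a limiting price $\lambda$ as follows.

$(H_3)$ The vector $b_N$ is independent of the blocks, and $(b_N-N\nabla\bar q(\lambda))/\sqrt N$ converges in total variation to an absolutely continuous law.

By the local limit theorem, this covers sums of $N$ i.i.d. demands with mean $\nabla\bar q(\lambda)$, a density and finite variance. Measurability of the quantities (3) below follows from the continuity of $\sigma$ and measurable selection ([3], Chapter 14).

### 2.3. Switching surfaces

We need three facts about definable families. The first two follow from uniform finiteness and $C^2$ cell decomposition [17], applied to $q_\xi$ and an enumeration of $S_\xi$. The third follows from decomposition into Lipschitz cells with parameters [18].

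(O1) The cardinality of $S_\xi(\lambda)$ is at most a constant $k_0$.

(O2) There are definable families $Z'_\xi\subset Z_\xi$ of relatively closed subsets of $\Lambda$, of dimensions at most $d-2$ and $d-1$, such that $q_\xi$ is $C^2$ on $\Lambda\setminus Z_\xi$. Moreover, $\Gamma_\xi:=Z_\xi\setminus Z'_\xi$ is an embedded $C^1$ hypersurface, possibly empty, along which $q_\xi$ is $C^1$ and $S_\xi$ is Hausdorff continuous.

(O3) The set $Z_\xi$ lies in a union $\hat Z_\xi$, definable in $\xi$, of boundedly many graphs of uniformly Lipschitz functions on hyperplanes. In particular, $c\delta^{d-1}\le\mathcal H(\hat Z_\xi\cap B(w,\delta))\le C\delta^{d-1}$ for $w\in\hat Z_\xi$, with uniform constants $c,C>0$.

All subgradients at $w\in\Gamma_\xi$ have the same tangential component. Hence, for each unit normal $n$,

$$
S_\xi(w)=u_0+Jn,\qquad 0\in J\subset[0,2D],\quad \#J\le k_0 .
$$

We call $\omega=(n,J)$ a *mark* and write $\bar s:=\max J$. The marks form a compact metric space $\mathcal M$. Each $w$ has two marks $\omega^\pm(w)$, which are exchanged by the reversal $(n,J)\mapsto(-n,\bar s-J)$. Define a Radon measure $\mathfrak m$ on $\Lambda\times\mathcal M$ by

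$$
\int k\,d\mathfrak m:=\mathbb E\int_{\Gamma_\xi}\sum_\pm k(w,\omega^\pm(w))\,d\mathcal H(w).
$$

For $0<\varepsilon<1$, call $w\in Z_\xi$ *$(\varepsilon,\eta)$-flat* if $w\in\Gamma_\xi$ and:

(a) the cylinder $\{w+z+\tau n\mid z\perp n,\ \|z\|<\eta,\ |\tau|<\eta\}$ lies in $\Lambda\setminus Z'_\xi$ and meets $Z_\xi$ in an $\varepsilon$-Lipschitz graph over its base, on which $S_\xi$ stays within Hausdorff distance $\varepsilon$ of $S_\xi(w)$;

(b) $\ell_{\xi,w}(x)\le\eta$ implies $\operatorname{dist}(u_\xi(x),S_\xi(w))\le\varepsilon$.

Flatness is a definable condition and persists when $\eta$ decreases. By (O2) and compactness of $\Omega_\xi$, it holds for small $\eta$, locally uniformly in $w\in\Gamma_\xi$.

**Lemma 2.** *Almost every $\lambda\in\Lambda$ has the following properties.*

*(i) The function $\bar q$ has a second-order expansion at $\lambda$, and $\lambda$ is a Lebesgue point of $A$.*

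*(ii) $\mathbb P(\operatorname{dist}(\lambda,Z_\xi)\le\delta)=O(\delta)$, and for every $\varepsilon$,*

$$
\lim_{\eta\downarrow0}\limsup_{\delta\downarrow0}\delta^{-1}\,\mathbb P\big(Z_\xi\cap B(\lambda,\delta)\text{ has a point that is not }(\varepsilon,\eta)\text{-flat}\big)=0 .
$$

*(iii) There is a finite reversal-invariant measure $\nu_\lambda$ on $\mathcal M$ such that*

$$
N^d\int k(N(w-\lambda),\omega)\,d\mathfrak m\to\iint k(t,\omega)\,dt\,d\nu_\lambda,\qquad\forall k\in C_c(\mathbb R^d\times\mathcal M), \tag{4}
$$

$$
H(\lambda)=A(\lambda)+\tfrac12\int\bar s\,nn^T\,d\nu_\lambda . \tag{5}
$$

**Proof.** (i) This follows from the theorems of Alexandrov and Lebesgue [19].

(ii) Let $\hat{\mathfrak m}(E):=\mathbb E\mathcal H(\hat Z_\xi\cap E)$. By (O3), the first probability is at most $\hat{\mathfrak m}(B(\lambda,2\delta))/(c\delta^{d-1})$. This is $O(\delta)$ almost everywhere, by differentiation of measures.

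For the second assertion, apply the same bound with $\hat Z_\xi$ replaced by its part within distance $\eta$ of the points that are not $(\varepsilon,\eta)$-flat. As $\eta\downarrow0$, these parts decrease, inside $\Lambda$, to a subset of the $\mathcal H$-null set $Z'_\xi$. The corresponding mean measures therefore decrease to zero on compact subsets of $\Lambda$, and their densities decrease to zero almost everywhere. Countably many $\varepsilon$ and $\eta$ suffice.

(iii) Differentiate the projections on $\Lambda$ of the measures $\psi(\omega)\mathfrak m$, for $\psi$ in a countable dense subset of $C(\mathcal M)$. This gives $\nu_\lambda$ and (4).

The map $\nabla q_\xi$ has locally bounded variation. Its derivative gives no mass to the $\mathcal H$-null set $Z'_\xi$, and on $\Gamma_\xi$ it is given by the jump of the one-sided traces ([20], Chapter 3). These traces are the endpoints of $\partial q_\xi(w)$. So the distributional Hessian of $q_\xi$ on $\Lambda$ is $\nabla^2q_\xi\,d\lambda+\bar s\,nn^T\,\mathcal H|_{\Gamma_\xi}$. Take expectations. Since $H$ is the density of the absolutely continuous part of the distributional Hessian of $\bar q$ [19], we obtain (5). $\square$

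Let $\Lambda_+$ be the set of prices that have these properties and satisfy $A(\lambda)\succ0$.

## 3. Scaling Limit of the Perturbation Function

In this section we fix $\lambda\in\Lambda_+$ and put $a(y):=\frac12\langle A^{-1}y,y\rangle$. Almost surely $\lambda\notin Z_{\xi_i}$ for all $i$. Define $Y_N:=\sum_i\nabla q_i(\lambda)$ and

$$
W_N(y):=N\big[V_N(Y_N+y)-V_N(Y_N)-\langle\lambda,y\rangle\big],
$$

$$
Q_N(t):=N\sum_i\big[q_i(\lambda+t/N)-q_i(\lambda)-\langle\nabla q_i(\lambda),t/N\rangle\big].
$$

With $c_{\xi,N}(e):=N\min\{\ell_{\xi,\lambda}(x)\mid u_\xi(x)=\nabla q_\xi(\lambda)+e\}$, we have

$$
W_N(y)=\min\Big\{\sum_ic_{\xi_i,N}(e_i)+N\langle\lambda,k\rangle\ \Big|\ \sum_ie_i-k=y,\ k\in K\Big\}. \tag{6}
$$

Hence $W_N^*(t)=\sum_ic^*_{\xi_i,N}(t)=Q_N(t)$ whenever $\lambda+t/N\in\Lambda$. Also,

$$
\rho_\sigma[W_N](y)=N\rho_\sigma[V_N](Y_N+y). \tag{7}
$$

To describe the limit, let $\Pi=\{(\tau_j,n_j,J_j)\}$ be a Poisson process on $(0,\infty)\times\mathcal M$ with intensity $d\tau\otimes\nu_\lambda$. Point $j$ represents a block that can add the output $sn_j$, $s\in J_j$, at cost $\tau_js$. Set

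$$
W(y):=\inf\Big\{a\Big(y-\sum_js_jn_j\Big)+\sum_j\tau_js_j\ \Big|\ s_j\in J_j,\ \text{finitely many nonzero}\Big\}. \tag{8}
$$

Then $0\le W\le a$, the function $W-a$ is concave, and

$$
Q(t):=W^*(t)=\tfrac12\langle At,t\rangle+\sum_j\bar s_j(\langle n_j,t\rangle-\tau_j)_+ . \tag{9}
$$

Since $Q$ is strongly convex, each $y$ belongs to $\partial Q(t)$ for exactly one $t$. For a Borel function $\psi:[0,\infty]\to[0,1]$, define the random measure

$$
\Theta^\psi(E):=\int_{\partial Q(E)}\psi(\rho_\sigma[W](y))\,dy .
$$

**Lemma 3.** *The following statements hold almost surely.*

*(i) On $B_L$, only points with $\tau_j\le T_L$ are needed in (8), where $T_L$ is deterministic. Thus $W$ is locally a minimum of finitely many paraboloids $c+a(\cdot-e)$.*

*(ii) $T^{-2}Q(T\cdot)\to\frac12\langle H\cdot,\cdot\rangle$ as $T\to\infty$.*

*(iii) The measure $\Theta^\psi$ is stationary, and $\Theta^\psi(B_T)/|B_T|\to\gamma^\psi(\lambda):=\mathbb E\Theta^\psi(B)/|B|$. For $\psi\equiv1$, the limit is $\det H$.*

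**Proof.** (i) For $y\in B_L$, only choices with value at most $a(y)$ matter. For these, $\|y-\sum s_jn_j\|\le L_1$ with $L_1$ deterministic. Let $T_L$ be a Lipschitz constant of $a$ on $B_{L_1+2D}$. If $\tau_j>T_L$, replacing $s_j$ by $0$ does not increase the value. Such terms can therefore be removed one at a time.

(ii) Apply the strong law for Poisson processes to (9). The limit is $\frac12\langle At,t\rangle+\frac12\int\bar s\langle n,t\rangle_+^2d\nu_\lambda$. By reversal invariance and (5), this equals $\frac12\langle Ht,t\rangle$.

(iii) Regard $\Pi$ as a process of marked hyperplanes $\{t\mid\langle n_j,t\rangle=\tau_j\}$, oriented away from the origin. By reversal invariance it is stationary. For each $L$, the intensity of the hyperplanes meeting both $B_L$ and $B(t,L)$, averaged over $t\in B_T$, tends to zero as $T\to\infty$. Independence over disjoint sets then shows that the process is ergodic.

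Translate the hyperplanes by $-t_0$, where $t_0$ lies on none of them. This replaces $\tau_j$ by $\tau_j-\langle n_j,t_0\rangle$; when that number is negative, its sign and the mark are reversed. Completing the square in (8) shows that $W$ becomes

$$
W(y_0+\cdot)-W(y_0)-\langle t_0,\cdot\rangle,\qquad y_0=\nabla Q(t_0).
$$

Consequently $\Theta^\psi$ becomes $\Theta^\psi(t_0+\cdot)$, so $\Theta^\psi$ is stationary and ergodic. Its intensity is finite by (9), and the spatial ergodic theorem [21] applies. The value for $\psi\equiv1$ follows from (ii) and (2). $\square$

We next treat the blocks that are close to switching. Let $\tau_N(\xi):=N\operatorname{dist}(\lambda,Z_\xi)$. Let $\omega_N(\xi)$ be the mark at a definably chosen nearest point $w$, with normal pointing from $\lambda$ to $w$. If this is undefined, use a fixed mark.

**Lemma 4.** *There are $\varepsilon_N\to0$ and $\eta_N$ with $N\eta_N\to\infty$ such that the following hold, where "flat" means $(\varepsilon_N,\eta_N)$-flat.*

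*(i) For each $T$, with probability tending to one, all points of $Z_{\xi_i}\cap B(\lambda,T/N)$ are flat for all $i\le N$.*

*(ii) The point process $\{(\tau_N(\xi_i),\omega_N(\xi_i))\}_{i\le N}$ on $[0,\infty)\times\mathcal M$ converges in distribution to $\Pi$.*

*(iii) Suppose that blocks $\xi^N$ have flat nearest points and $(\tau_N(\xi^N),\omega_N(\xi^N))\to(\tau,n,J)$ with $\tau>0$. Then $c_{\xi^N,N}$ epi-converges to the function equal to $\tau s$ at $sn$, $s\in J$, and to $+\infty$ elsewhere.*

**Proof.** (i) By Lemma 2(ii), for each integer $k\geq2$ there is $\eta^{(k)}$ with the following property. For large $N$, the probability that $Z_\xi\cap B(\lambda,k/N)$ has a point that is not $(1/k,\eta^{(k)})$-flat is at most $1/(kN)$. Let $k=k_N\to\infty$ slowly and use the union bound.

(ii) By the Poisson limit theorem [21], and since $N\mathbb P(\tau_N\le\delta)=O(\delta)$, it suffices to show that

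$$
N\,\mathbb EF(\tau_N,\omega_N)\to\iint F\,d\tau\,d\nu_\lambda,\qquad F\in C_c((0,\infty)\times\mathcal M).
$$

Extend $F$ by zero to $\tau\le0$. Choose $\chi\in C_c(\mathbb R)$ with $\int_{\mathbb R^{d-1}}\chi(\|z\|)dz=1$, meaning $\chi(0)=1$ if $d=1$. Put

$$
k(t,\omega):=F(\langle n,t\rangle,\omega)\,\chi(\|t-\langle n,t\rangle n\|),\qquad 
I_N(\xi):=N^{d-1}\int_{\Gamma_\xi}\sum_\pm k(N(w-\lambda),\omega^\pm(w))\,d\mathcal H .
$$

By (O3), $I_N$ is uniformly bounded. Both $I_N$ and $F(\tau_N,\omega_N)$ vanish unless $\tau_N\le T$ for a fixed $T$, an event of probability $O(1/N)$. On this event, outside a set of probability $o(1/N)$, the nearest point is flat. In that case $N(\Gamma_\xi-\lambda)$ is, in $B_T$, within $O(\varepsilon_N)$ of its tangent hyperplane in the $C^1$ sense, and its marks vary by $O(\varepsilon_N)$. Hence $I_N=F(\tau_N,\omega_N)+o(1)$ uniformly. Finally, (4) gives $N\mathbb EI_N\to\iint k\,dt\,d\nu_\lambda=\iint F\,d\tau\,d\nu_\lambda$.

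(iii) Suppress $\xi^N$, and write $S(w)=u_0+J_Nn_N$ at the nearest point $w$. Then $N\ell_\lambda=h_N-\min h_N$, where

$$
h_N(x):=N\ell_w(x)+\tau_N\langle n_N,u(x)-u_0\rangle .
$$

If $h_N(x_N)$ is bounded above, then $\ell_w(x_N)\le\eta_N$ for large $N$. By (b), along subsequences $u(x_N)-u_0\to sn$ for some $s\in J$, and then $\liminf h_N(x_N)\ge\tau s$. Conversely, each pair $(sn,\tau s)$ is approached by points with $\ell_w(x_N)=0$. Thus $\min h_N\to0$. Since $\tau>0$, also $\nabla q(\lambda)-u_0\to0$. The assertion follows. $\square$

The remaining blocks obey a law of large numbers. Given $T$, define $W^0_N$ and $Q^0_N$ like $W_N$ and $Q_N$, using only the blocks with $\tau_N(\xi_i)>2T$. For large $N$, the function $Q_N^0$ is $C^2$ near $B_{2T}$.

**Lemma 5.** *For each $\theta>0$, the event $\mathcal E_N:=\{\nabla^2Q^0_N\succeq A-\theta I\text{ on }B_{2T}\}$ has probability tending to one. Moreover, $Q_N^0\to\frac12\langle A\cdot,\cdot\rangle$ uniformly on $B_T$, in probability.*

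**Proof.** The matrix $\nabla^2Q^0_N(t)$ is a sum of positive semidefinite terms $N^{-1}\nabla^2q_i(\lambda+t/N)$. Retain only the blocks for which $B(\lambda,\eta)$ misses $Z_{\xi_i}$ and $\|\nabla^2q_i-\nabla^2q_i(\lambda)\|\le\theta/3$ on this ball. Almost every block is retained once $\eta$ is small. Dominated convergence and the law of large numbers give the first assertion.

On $\mathcal E_N$, the function $F:=Q^0_N-\frac12\langle(A-\theta I)\cdot,\cdot\rangle$ is convex and nonnegative on $B_{2T}$, with $F(0)=0$. The Poisson kernel bound for subharmonic functions, the inequality $F(t)\le\langle\nabla F(t),t\rangle$ and the divergence theorem give

$$
\max_{B_T}F\le C_T\int_{\partial B_{2T}}F\,d\mathcal H\le2TC_T\int_{B_{2T}}\Delta F .
$$

Since $\lambda$ is a Lebesgue point of $A$,

$$
\mathbb E\Big[1_{\mathcal E_N}\int_{B_{2T}}\Delta F\Big]\le\int_{B_{2T}}\operatorname{tr}A(\lambda+t/N)\,dt-\mathbb P(\mathcal E_N)|B_{2T}|(\operatorname{tr}A-d\theta)\to d\theta|B_{2T}| .
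$$

As $\theta$ is arbitrary, Markov's inequality proves the second assertion. $\square$

**Theorem 1.** *Let $(H_1)$–$(H_2)$ hold and $\lambda\in\Lambda_+$. The samples of size $N$ and the process $\Pi$ can be coupled so that, almost surely:*

*(i) $W_N\to W$ and $Q_N\to Q$ locally uniformly;*

*(ii) for all $L,\delta>0$, the function $W_N-(1+\delta)a$ is concave on $B_L$ for large $N$.*

**Proof.** By Skorokhod coupling [21], we may assume that the convergences in Lemmas 4 and 5 hold almost surely for every integer $T$.

Fix $L$ and put $C_0:=1+\max_{B_L}a$. Choose $L'$ with $a>C_0+1$ on $\partial B_{L'}$. Let $\alpha$ be the least eigenvalue of $A$, and choose an integer $T\ge T_L$ with $\alpha T/2>L'+2L$. Define

$$
a_N(y):=\max_{t\in B_T}\{\langle t,y\rangle-Q_N^0(t)\}\le W_N^0(y).
$$

Let $\|y\|\le\alpha T/2$. The maximizer satisfies $\langle y,t\rangle\ge\langle\nabla Q_N^0(t),t\rangle\ge(\alpha-o(1))\|t\|^2$, so it is interior and $y=\nabla Q^0_N(t)$. This output is realized by actual optimal points of the blocks at the price $\lambda+t/N$. Therefore $W^0_N=a_N$ on $B_{\alpha T/2}$. On that ball, $W_N^0\to a$ uniformly and $\nabla^2W_N^0\preceq(1+o(1))A^{-1}$. Convexity of $a_N$ also gives $W^0_N>C_0$ outside $B_{L'}$.

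Let $\mathcal I:=\{i\mid\tau_N(\xi_i)\le2T\}$. By (6),

$$
W_N(y)=\min_{(e_i)}\Big\{W_N^0\Big(y-\sum_{i\in \mathcal I}e_i\Big)+\sum_{i\in \mathcal I}c_{\xi_i,N}(e_i)\Big\}. \tag{10}
$$

On $B_L$ we have $W_N\le W_N^0\le C_0$. Hence the minimum may be restricted to $\|\sum e_i\|\le L+L'$, and then all arguments of $W^0_N$ lie in $B_{\alpha T/2}$. This proves (ii), since an infimum of concave functions is concave.

For large $N$, the blocks in $\mathcal I$ correspond to the finitely many points of $\Pi$ with $\tau_j\le2T$. Their functions $c_{\xi_i,N}$ have domains in $B_{2D}$ and epi-converge by Lemma 4(iii). Thus (10) and Lemma 3(i) give $W_N(y_N)\to W(y)$ whenever $y_N\to y$ in $B_L$. Similarly, $Q_N=Q^0_N+\sum_{\mathcal I}c^*_{\xi_i,N}\to Q$ on $B_T$. $\square$

Uniform convergence alone does not control the least penalty parameter. We now show that it does when combined with Theorem 1(ii).

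**Theorem 2.** *In the coupling of Theorem 1, the following holds almost surely for every augmenting function $\sigma$: the function $\rho_\sigma[W]$ is finite almost everywhere, and $\rho_\sigma[W_N]\to\rho_\sigma[W]$ locally in measure.*

**Proof.** Let $O$ be the open set, of full measure, on which $W$ is locally a single paraboloid. For $y\in O$ put $g:=\nabla W(y)$ and

$$
w_y(z):=W(y+z)-W(y)-\langle g,z\rangle\ \ge\ \langle g,y\rangle-Q(g)-W(y). \tag{11}
$$

Since $w_y=a$ near zero, the valley property gives $\rho_\sigma[W](y)<\infty$.

*Lower bound.* If $(t_N,\rho_N)$ is admissible for $W_N$ at $y$ and $\rho_N$ is bounded, then $t_N$ is bounded. Every cluster point is admissible for $W$. Hence $\liminf\rho_\sigma[W_N](y)\ge\rho_\sigma[W](y)$.

*Exact local supports.* Let $W$ be a paraboloid on $U:=B(y_0,2\eta)$, and let $0<\theta<1$. On $U$, the functions $F_N:=W_N-(1-\theta)a$ converge uniformly to a quadratic $F$ with Hessian $\theta A^{-1}$. Let $E_N$ be the set in Lemma 1 for $F_N$ and $C:=\nabla F(B(y_0,\eta))$.

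The minimizers converge uniformly in $\zeta\in C$, so $E_N\subset B(y_0,\eta+o(1))$. By Theorem 1(ii) and Lemma 1, for every $\delta>0$ and large $N$,

$$
|E_N|\ge\Big(\frac{\theta}{\theta+\delta}\Big)^d|B_\eta| .
$$

Thus $|B(y_0,\eta)\setminus E_N|\to0$. For $y\in E_N\cap B(y_0,\eta)$ with slope $\zeta$, set $g_N:=\zeta+(1-\theta)A^{-1}y$. Then $g_N=g+o(1)$ and

$$
W_N(y+z)\ge W_N(y)+\langle g_N,z\rangle+(1-\theta)a(z),\qquad\|z\|\le\eta. \tag{12}
$$

Cover $O$ by countably many such balls $B(y_0,\eta)$, and use $\theta=1/2,1/3,\dots$. By the Borel–Cantelli lemma, every subsequence has a further subsequence along which almost every $y$ satisfies (12) eventually, for each of these $\theta$. Here $\eta$ does not depend on $\theta$.

*Upper bound.* Fix such a $y$, an admissible pair $(t,\rho)$ for $W$ at $y$, and $\varepsilon>0$. Put

$$
t_N:=g_N+(1-\theta)(t-g),\qquad D_N(z):=W_N(y+z)-W_N(y)-\langle t_N,z\rangle .
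$$

Consider three cases.

Case 1. $\|z\|\le\eta$. By (12), $D_N(z)\ge(1-\theta)\big(a(z)-\langle t-g,z\rangle\big)\ge-\rho\sigma(z)$.

Case 2. $\|z\|\ge L$, with $L$ large. For $T:=\|t\|+\|g\|+2$, we have $\|t_N\|\le T-1$ and $W_N(y+z)\ge T\|y+z\|-\max_{B_T}Q_N$ for large $N$. Hence $D_N(z)\ge0$ for a suitable $L$ independent of $\theta$.

Case 3. $\eta\le\|z\|\le L$. Uniform convergence gives $D_N(z)\ge-\rho\sigma(z)-\theta L\|t-g\|-o(1)$. By the valley property, this is at least $-(\rho+\varepsilon)\sigma(z)$ when $\theta$ is small and $N$ is large.

So $(t_N,\rho+\varepsilon)$ is eventually admissible. Every subsequence thus has a further subsequence converging almost everywhere, which proves the theorem. $\square$

## 4. Existence of Generalized Augmented Lagrange Multipliers

Let $r_N:=\rho_\sigma[V_N](b_N)$ be the least penalty parameter of $(P_N)$. For $\lambda\in\Lambda_+$, define the law of a random variable $\rho^*_\sigma$ by

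$$
\mathbb E\psi(\rho_\sigma^*):=\frac{\gamma^\psi(\lambda)}{\det H}=\frac1{|B|\det H}\ \mathbb E\int_{\partial Q(B)}\psi(\rho_\sigma[W](y))\,dy . \tag{13}
$$

By Lemma 3(iii) and Theorem 2, this is a probability law on $[0,\infty)$. It is the distribution of the least penalty parameter of $W$ at a spatially typical point.

**Theorem 3.** *Suppose that $(H_1)$–$(H_2)$ hold, and fix an augmenting function $\sigma$. For almost every $\lambda\in\Lambda$ with $A(\lambda)\succ0$, and every sequence $b_N$ satisfying $(H_3)$,*

$$
Nr_N\longrightarrow\rho^*_\sigma\quad\text{in distribution.}
$$

**Proof.** Let $\psi$ belong to a countable dense family of continuous functions $[0,\infty]\to[0,1]$ that is closed under $\psi\mapsto1-\psi$. Write $\gamma:=\gamma^\psi$, extended by zero outside $\Lambda_+$. With $\hat q_N:=\sum_iq_i$, set

$$
\mu_N(E):=\int_{\partial\hat q_N(E)}\psi(N\rho_\sigma[V_N](b))\,db .
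$$

This is a measure, because almost every $b$ is a subgradient of $\hat q_N$ at no more than one point.

*Step 1. Price windows of size $1/N$.* Let $\lambda\in\Lambda_+$. By (7),

$$
\mu_N(B(\lambda,T/N))=\int_{\partial Q_N(B_T)}\psi(\rho_\sigma[W_N](y))\,dy .
$$

In the coupling of Theorem 1, the sets $\partial Q_N(B_T)$ are uniformly bounded. Their indicators converge to that of $\partial Q(B_T)$ outside $\partial Q(\partial B_T)$, which is almost surely null by stationarity. By Theorem 2, the integral tends to $\Theta^\psi(B_T)$. Define

$$
e_{T,k}(\lambda):=\sup_{N\ge k}\mathbb E\Big(\gamma(\lambda)-\frac{\mu_N(B(\lambda,T/N))}{|B_T|}\Big)_+ .
$$

Lemma 3(iii) gives $\inf_{T,k\in\mathbb N}e_{T,k}(\lambda)=0$. The convergence just proved also shows that $\gamma$ is measurable. Since $0\le e_{T,k}\le\gamma\le\det H$, these functions are locally integrable. From now on, let $\lambda\in\Lambda_+$ be a Lebesgue point of all of them, for all $\psi$ in the family.

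*Step 2. Price windows of size $1/\sqrt N$.* For an open cube $C$, put $C_N:=\lambda+C/\sqrt N$ and $C'_N:=\{w\mid B(w,T/N)\subset C_N\}$. Fubini's theorem gives

$$
N^{-d/2}\mu_N(C_N)\ge N^{d/2}\int_{C'_N}\frac{\mu_N(B(w,T/N))}{|B_T|}\,dw .
$$

Since $N^{d/2}|C'_N|\to|C|$, the Lebesgue point property yields

$$
\limsup_{N}\mathbb E\big(\gamma(\lambda)|C|-N^{-d/2}\mu_N(C_N)\big)_+\le|C|\inf_{T,k}e_{T,k}(\lambda)=0. \tag{14}
$$

*Step 3. From prices to right-hand sides.* The convex function

$$
t\mapsto\sum_i\big[q_i(\lambda+t/\sqrt N)-q_i(\lambda)-\langle\nabla q_i(\lambda),t/\sqrt N\rangle\big]
$$

has mean tending to $\frac12\langle Ht,t\rangle$. Its summands are independent and lie in $[0,2D\|t\|/\sqrt N]$, so its variance is $O(N^{-1/2})$. By convexity, its subgradients converge locally uniformly to $Ht$ in probability.

Put $\beta:=\nabla\bar q(\lambda)$ and $G_N:=(Y_N-N\beta)/\sqrt N$, which is a tight sequence. Uniformly for bounded $t$ and $b\in\partial\hat q_N(\lambda+t/\sqrt N)$, we obtain

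$$
(b-N\beta)/\sqrt N=G_N+Ht+o_{\mathbb P}(1). \tag{15}
$$

By $(H_3)$, up to an arbitrarily small error for large $N$, $\mathbb E\psi(Nr_N)$ is the expectation of

$$
N^{-d/2}\int\psi(N\rho_\sigma[V_N](b))\,\pi\big((b-N\beta)/\sqrt N\big)\,db, \tag{16}
$$

where $\pi$ is a continuous probability density with compact support.

Given $\varepsilon>0$, choose $L$ with $\mathbb P(\|G_N\|>L)<\varepsilon$ for all $N$. Divide a cube containing $H^{-1}(\operatorname{supp}\pi+B_L)$ into sufficiently small cubes $C$, and restrict (16) to the sets $\partial\hat q_N(C_N)$. By (14), (15) and Riemann approximation, with probability at least $1-\varepsilon-o(1)$ the quantity (16) is at least

$$
\gamma(\lambda)\int\pi(G_N+Ht)\,dt-\varepsilon=\frac{\gamma(\lambda)}{\det H}-\varepsilon .
$$

Therefore $\liminf\mathbb E\psi(Nr_N)\ge\mathbb E\psi(\rho^*_\sigma)$. Applying this also to $1-\psi$ completes the proof. $\square$

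**Remark 1.** The slopes $t_N$ constructed in Theorem 2 are bounded, so the multipliers $\lambda+t_N/N$ eventually lie in $\Lambda$. Theorem 3 therefore remains true if the multipliers of the inequality constraints are required to be nonnegative.

The law (13) is defined through the whole measure $\nu_\lambda$. For quadratic augmenting functions, it depends only on $A$ and $H$.

**Theorem 4.** *Suppose that $(H_1)$–$(H_2)$ hold and $\sigma(y)=\frac12\langle Ry,y\rangle$ with $R\succ0$. For $\lambda\in\Lambda_+$,*

$$
\mathbb P(\rho^*_\sigma\le\rho)=\frac{\det(H^{-1}+\rho R)}{\det(A^{-1}+\rho R)},\qquad\forall\rho\ge0. \tag{17}
$$

*Consequently, for almost every $\lambda\in\Lambda_+$ and under $(H_3)$, the probability that $(P_N)$ has an augmented Lagrange multiplier with $r=\rho/N$ tends to (17), for every $\rho>0$.*

**Proof.** Let $\Psi:=(W+\rho\sigma)^*$, and let $X(\zeta)$ be the set of minimizers of $W+\rho\sigma-\langle\zeta,\cdot\rangle$. Since $Q$ is finite, $\Psi$ is finite and $\emptyset\ne X(\zeta)\subset\partial\Psi(\zeta)$. Expanding the square in (3) gives

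$$
G:=\{y\mid\rho_\sigma[W](y)\le\rho\}=X(\mathbb R^d).
$$

We first claim that, for every compact set $C$,

$$
|X(C)|=|C|/\det(A^{-1}+\rho R). \tag{18}
$$

Near the compact set $X(C)$, write $W=\min_k\{c_k+a(\cdot-e_k)\}$ with finitely many distinct $e_k$. If $y\in X(\zeta)$ and the index $k$ is active at $y$, then $y$ is a local minimizer of the corresponding smooth function. Hence

$$
\zeta=(A^{-1}+\rho R)y-A^{-1}e_k .
$$

In particular, exactly one index is active at $y$. So $X(C)$ splits into disjoint compact pieces, and their images under these affine maps cover $C$. Two images can meet only where $\Psi$ is not differentiable, which is a null set. This proves (18).

Next we determine $\Psi$ at large scales. Put $P:=H^{-1}+\rho R$, $y^*:=P^{-1}\zeta$ and $t:=H^{-1}y^*$. Then

$$
\langle\zeta,y\rangle-W(y)-\rho\sigma(y)=\langle t,y\rangle-W(y)+\rho\sigma(y^*)-\rho\sigma(y-y^*).
$$

Thus $\Psi(\zeta)\le Q(t)+\rho\sigma(y^*)$. For the reverse estimate, take $y$ maximizing $\langle t,\cdot\rangle-W$. Then $y\in\partial Q(t)$, so $y-y^*=o(\|\zeta\|)$ as $\|\zeta\|\to\infty$, by Lemma 3(ii). It follows that

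$$
\Psi(\zeta)=\tfrac12\langle P^{-1}\zeta,\zeta\rangle+o(\|\zeta\|^2).
$$

By (2), for $0<\varepsilon<1$ and large $T$,

$$
X\big((1-\varepsilon)TPHB\big)\subset G\cap THB\subset X\big((1-\varepsilon)^{-1}TPHB\big).
$$

Together with (18), this shows that the proportion of $THB$ occupied by $G$ tends to $\det P/\det(A^{-1}+\rho R)$. By (2), the same holds with $\partial Q(B_T)$ in place of $THB$. Lemma 3(iii) with $\psi=1_{[0,\rho]}$ now gives (17).

The last assertion follows from Theorem 3 and continuity of (17), since the event in question lies between $\{Nr_N<\rho\}$ and $\{Nr_N\le\rho\}$. $\square$

**Corollary 1.** *In the setting of Theorem 3, let $r^{(N)}\geq0$ be deterministic penalty parameters.*

*(i) If $Nr^{(N)}\to\infty$, an augmented Lagrange multiplier with parameter $r^{(N)}$ exists with probability tending to one.*

*(ii) If $Nr^{(N)}\to0$, the probability that a generalized augmented Lagrange multiplier with parameter $r^{(N)}$ exists for some $\phi$ has upper limit at most $\det A/\det H$. This number is less than one unless $A=H$.*

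**Proof.** Part (i) holds because $\rho_\sigma^*$ is finite. The infimum (3) is attained for $W$, so $\rho_\sigma[W](y)=0$ means that $W$ has an affine support at $y$. This condition does not involve $\sigma$. Hence (17) gives $\mathbb P(\rho^*_\sigma=0)=\det A/\det H$ for every $\sigma$. Part (ii) follows from Theorem 3, Proposition 1 and $A\preceq H$. $\square$

The augmenting function does affect the probability of needing a large parameter.

**Theorem 5.** *Suppose that $(H_1)$–$(H_2)$ hold, $\lambda\in\Lambda_+$ and $A\ne H$. Let $\sigma=\|\cdot\|^p$ with $0<p\le2$, and let $\kappa>0$. Then $\mathbb E(\rho_\sigma^*)^\kappa<\infty$ if and only if $\kappa(p-1)<1$.*

**Proof.** Write $\rho_p(y)$ for $\rho_\sigma[W](y)$. If $p>1$ and $y\in O$, the only possible slope in (3) is $g=\nabla W(y)$.

(Sufficiency). The variable $M:=1+\sup_{T\ge1}T^{-1}\#\{j\mid\tau_j\le T\}$ has moments of all orders. Below, $C$ denotes deterministic constants. By (9), $Q(t)\le CM(1+\|t\|)^2$ and $\partial Q(B)\subset B_{CM}$.

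Let $y\in O\cap\partial Q(B)$. The active paraboloid satisfies $a(y-e)\le W(y)\le a(y)$, so $\|g\|\le CM$. Then (11) gives $w_y\ge-CM^3$. Since $w_y-a$ is concave and vanishes at zero, it follows that

$$
w_y(z)\ge-CM^3\min\{1,\|z\|\}. \tag{19}
$$

For $p\le1$, this gives $\rho_p(y)\le CM^3$. For $1<p\le2$, combining (19) with $w_y(z)\ge-\rho_2(y)\|z\|^2$ gives

$$
\rho_p(y)\le(CM^3)^{2-p}\rho_2(y)^{p-1}.
$$

Under the probability measure on pairs $(\Pi,y)$ used in (13), $M$ still has all moments, because $|\partial Q(B)|\le CM^d$. By (17), the tail of $\rho_2$ is $O(1/\rho)$, so $\rho_2$ has all positive moments of order less than one. Hölder's inequality gives the assertion.

(Necessity). Let $p>1$. Since $A\neq H$, formula (17) shows that $W$ is nonconvex with positive probability. On this event, the locally polyhedral concave function $W-a$ is not affine. Its gradient therefore jumps, by some amount $j>0$, across a relatively open piece of a hyperplane.

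Let $y$ lie on the normal through a smaller compact piece, at a small distance $\delta$. Let $z$ be the normal vector of length $2\delta$ pointing across the hyperplane. Then $w_y(z)=a(z)-j\delta$, so $\rho_p(y)\ge c\delta^{1-p}$ with a random $c>0$. Hence, for some deterministic $T$ and with positive probability,

$$
\liminf_{\rho\to\infty}\rho^{1/(p-1)}\,\big|\{y\in\partial Q(B_T)\mid\rho_p(y)>\rho\}\big|>0 .
$$

By stationarity, $B$ may be replaced by $B_T$ in (13). Fatou's lemma gives $\mathbb P(\rho^*_\sigma>\rho)\ge c'\rho^{-1/(p-1)}$ for some $c'>0$ and all large $\rho$. The moment is therefore infinite when $\kappa(p-1)\ge1$. $\square$

**Example 1.** A demand $b_N$ must be met by $N$ units. Unit $i$ is either off, or produces $x\in[0,2]$ at cost $\xi_i+x^2/2$, where $\xi_i$ is uniform on $[0,2]$. For $0<\lambda<2$,

$$
q_\xi(\lambda)=(\lambda^2/2-\xi)_+,\qquad\bar q(\lambda)=\lambda^4/16,\qquad A=\lambda^2/4,\qquad H=3\lambda^2/4 .
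$$

Let $b_N$ satisfy $(H_3)$ with limiting demand $\lambda^3/4$ per unit, and let $\sigma(y)=y^2/2$. For almost every $\lambda\in(0,2)$ and every $\rho>0$,

$$
\mathbb P(Nr_N\le\rho)\to\frac{3\lambda^2\rho+4}{3\lambda^2\rho+12}.
$$

This limit law has infinite mean. For $\sigma(y)=|y|^p$ with $0<p<2$, the limit law has finite mean.

## 5. Conclusions

For random separable problems satisfying $(H_1)$–$(H_3)$, we found the limit law of the least penalty parameter at which a generalized augmented Lagrange multiplier exists. The result holds for each continuous valley-at-zero augmenting function, at almost every limiting price in $\Lambda$ with $A\succ0$. When $A\ne H$, the parameter has scale $1/N$, and subadditive supports cannot reduce it. The limit law is a ratio of determinants in the quadratic case. Among the powers $\|y\|^p$ with $0<p\le2$, the quadratic is the only one whose limit law then has infinite mean.

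Our results give no rate of convergence, and Theorem 5 concerns the limit law rather than finite $N$. We have also not treated deterministic right-hand sides, a number of constraints growing with $N$, or blocks with linear pieces, for which $(H_2)$ fails.
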